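\documentclass[10pt,journal]{IEEEtran}
\usepackage{cite}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corol}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mom}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}

\title{Carbon Copying Onto Noisy Binary Paper}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transmitter multicasts one message to $K$ receivers over a
memoryless channel. Every link adds an interference, which only the
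transmitter knows, and a noise, which has the same distribution on all
links. Khisti, Erez, Lapidoth, and Wornell found the capacity of the
binary channel with two receivers and no noise. In the presence of
noise they left a gap between their bounds.

We close this gap. For two receivers we determine the capacity at
every noise level and for every joint distribution of the
interferences. The result extends to $M$-ary alphabets with $M$-ary
symmetric noise.

For binary channels with odd $K$ and independent, identically
distributed, nonuniform interferences, we show that precancelling the
majority interference symbol achieves capacity under an explicit
condition. At any positive noise level the condition holds for all
large odd $K$, and it holds for all odd $K$ if the interference is
weak enough. For these noisy channels we deduce the exact order in
$K$, which is exponentially small, of the gain from side information.
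\end{abstract}

\section{Introduction}
\label{sec:intro}

Coding for a channel whose state is observed by the transmitter alone
goes back to Shannon \cite{Shannon58} for causal observation, and to
Gel'fand and Pinsker \cite{GP80} for noncausal observation. With one
receiver, an additive state often costs nothing. On a modulo-additive
channel it can simply be subtracted, and on the Gaussian channel
Costa's dirty paper coding \cite{Costa83} has the same effect without
using extra power.

The problem is harder when one message must reach several receivers
that suffer different interferences. General bounds for such channels
appear in \cite{SS05,MDT06}. Nair, El Gamal, and Chia \cite{NEC10} and
Piantanida and Shamai \cite{PS10} showed that the direct extension of
the Gel'fand--Pinsker formula is not optimal, and obtained capacity
results for certain deterministic and degraded classes. Rini and
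Shamai \cite{RS17} approximated the capacity of several Gaussian
models to within a constant.

Our starting point is the work of Khisti, Erez, Lapidoth, and Wornell
\cite{KELW07}; see also \cite{KEW04}. Their Theorem~1 states that the
noiseless binary channel with two receivers and interferences
$S_1,S_2$ has capacity $1-\frac12H(S_1\oplus S_2)$. When each link also
adds a Bernoulli noise distributed as $Z$, they give the bounds
\begin{subequations}
\label{eq:old}
\begin{align}
C&\ge 1-\tfrac12H(Z)-\tfrac12H(S_1\oplus S_2\oplus Z),\label{eq:oldlb}\\
C&\le 1-\tfrac12H(Z)-\tfrac12H(S_1\oplus S_2).\label{eq:oldub}
\end{align}
\end{subequations}
These differ unless $Z$ is constant or $S_1\oplus S_2$ is uniform, and
to our knowledge the gap has remained open. For more than two
receivers they bound the capacity of the noiseless binary channel.

In this paper we prove that \eqref{eq:oldlb} is the capacity, and
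extend the formula to $M$-ary symmetric noise. We then consider an odd
number of binary receivers with equal, positive noise levels and
independent identically distributed (i.i.d.) nonuniform interferences.
We find the exact capacity when the receivers are sufficiently many or
the interference is sufficiently weak.

The contribution lies in the converses. As in Sato's bound
\cite{Sato78} and in \cite{KELW07}, we pass to the joint entropy of
the outputs, and use our freedom to choose the dependence between the
noises. We choose it so that the proposed precoder minimizes this
entropy \emph{for every distribution of the interference}. A
comparison of this kind is an instance of the more capable order of
K\"orner and Marton \cite{KM77}, and therefore extends from single
symbols to blocks. For two receivers, independent noises suffice. For
more receivers we construct a coupling of the noises that depends on
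the transmitted symbol and the state.

Section~\ref{sec:model} defines the model. Section~\ref{sec:noisy}
states the results and describes the codes, and
Section~\ref{sec:concl} lists what remains open. The converses are
proved in the Appendices.

\section{Multicast Channel Model}
\label{sec:model}

\begin{defn}
\label{def:channel}
Let $\cX$ be an abelian group with $M\ge2$ elements. The $K$-user
\emph{noisy additive multicast channel} has input $X^n\in\cX^n$ and
outputs
\begin{equation}
Y_k^n=X^n+S_k^n+Z_k^n,\qquad k=1,\dots,K.
\end{equation}
The tuples $(S_{1i},\dots,S_{Ki})$, $i=1,\dots,n$, are i.i.d.\ copies
of a tuple $(S_1,\dots,S_K)$ whose entries may be dependent. The
noises $Z_{ki}$ are independent of the message and the interferences.
They are i.i.d.\ copies of an \emph{$M$-ary symmetric} variable $Z$,
meaning that
\[
\Pr\{Z=0\}=1-p,\qquad \Pr\{Z=z\}=\frac{p}{M-1}\quad(z\ne0).
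\]
\end{defn}

For $M=2$ this allows any Bernoulli noise $Z\sim\cB(p)$.

\begin{defn}
A $(2^{nR},n)$ code has an encoder that maps a uniform message
$W\in\{1,\dots,2^{nR}\}$ and $(S_1^n,\dots,S_K^n)$ to $X^n$, and $K$
decoders, of which the $k$th estimates $W$ from $Y_k^n$ alone. An
error occurs if any estimate is wrong. The capacity $C_K$ is the
supremum of the rates $R$ for which the error probability, averaged
over message, interferences, and noises, can be made to vanish as
$n\to\infty$.
\end{defn}

Logarithms are binary, and $h$ is the binary entropy function.

\section{Noisy Additive Case}
\label{sec:noisy}

\subsection{The Case of $K=2$ Receivers}

Two simple strategies serve as benchmarks. Sending the message to each
receiver in turn gives the rate $\frac12(\log M-H(Z))$, and ignoring
the side information gives $\log M-\max_kH(S_k+Z)$. The best possible
rate is the following.

\begin{thm}
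\label{thm:two}
For every $M$, every $p$, and every joint distribution of $(S_1,S_2)$,
the two-user channel of Definition~\ref{def:channel} has capacity
\begin{equation}
C_2=\log M-\tfrac12H(Z)-\tfrac12H(S_2-S_1+Z).
\label{eq:two}
\end{equation}
\end{thm}

\begin{IEEEproof}
The converse is in Appendix~\ref{app:two}. For achievability we use
the scheme of \cite{KELW07}.
\begin{enumerate}
\item Draw $2^{nR}$ codewords $B^n(w)$ with i.i.d.\ uniform symbols.
\item Transmit $B_i(W)-S_{1i}$ at odd times $i$, and $B_i(W)-S_{2i}$
at even times.
\end{enumerate}
Receiver~2 observes the codeword in additive noise that alternates
between $S_2-S_1+Z$ and $Z$. For receiver~1 it alternates between $Z$
and $S_1-S_2+Z$. Since $Z$ and $-Z$ have the same distribution,
$H(S_1-S_2+Z)=H(S_2-S_1+Z)$. Each receiver thus has a memoryless
channel on pairs of symbols whose mutual information per symbol is
\eqref{eq:two}. The random coding theorem and a union bound over the
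receivers complete the proof.
\end{IEEEproof}

Setting $M=2$ and $p=0$ recovers \cite[Theorem~1]{KELW07}. As a noisy
example, let $S_1,S_2,Z$ be independent $\cB(0.1)$ variables. Then
$C_2\approx0.365$, whereas \eqref{eq:oldub} gives $0.425$.

\subsubsection*{Some Further Remarks}

\begin{enumerate}
\item \emph{An entropy inequality.} Lemmas~\ref{lem:block}
and~\ref{lem:two} below show that
\begin{equation}
\begin{aligned}
&H(V_1^n+Z^n)+H(V_2^n+Z^n)\\
&\qquad\ge H(V_2^n-V_1^n+Z^n)+H(Z^n)
\end{aligned}
\label{eq:ineq}
\end{equation}
whenever $Z^n$ is independent of $(V_1^n,V_2^n)$ and has independent
$M$-ary symmetric entries, possibly with different parameters. For
independent $V_1^n$ and $V_2^n$ this follows from the submodularity of
the entropy of sums \cite{KV83,Madiman08}. Here they may be
arbitrarily dependent.

\item \emph{Other symmetric channels.} Suppose that on each link the
parameter $p$ is drawn independently at every time from one fixed
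distribution, and is revealed only to that link's receiver. Then the
capacity is the average of \eqref{eq:two} over $p$. The code is
unchanged. For the converse only the marginal channels matter, so we
give both links the same parameter sequence, condition on it in
\eqref{eq:fano}, and use Lemmas~\ref{lem:block} and~\ref{lem:two} as
before. Every binary-input memoryless symmetric channel is equivalent
to such a mixture \cite[Ch.~4]{RU08}. This covers, for example, two
identical erasure links or two identical binary-input Gaussian links
driven by $X\oplus S_k$.

\item \emph{The assumption on the noise cannot be dropped.} On
$\mathbb{Z}_5$, let $Z$ equal $-1,0,1$ with probabilities
$\frac14,\frac12,\frac14$. Let $S_1=0$, and let $S_2$ be uniform on
$\{0,2\}$. Then \eqref{eq:two} evaluates to $\log5-1.875$. If the
transmitter instead subtracts $1$ whenever $S_2=2$, each receiver sees
a noise with probabilities $\frac18,\frac38,\frac38,\frac18$, and the
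rate exceeds $\log5-1.812$.
\end{enumerate}

\subsection{The Case of $K>2$ Receivers}

We now take $M=2$ and let $S_1,\dots,S_K$ be i.i.d.\ $\cB(q)$.
Throughout this subsection $0<p<\frac12$ and $0<q<\frac12$. We write
the bits $0,1$ as the signs $+1,-1$, so that $Y_k=XS_kZ_k$, and put
\begin{equation}
\theta=1-2p,\quad \beta=1-2q,\quad
\mu_K=\frac1K\,E\bigl|S_1+\dots+S_K\bigr|.
\end{equation}
For $K\ge2$ we have $\beta<\mu_K<1$. Let
\[
\phi(x)=1-h\Bigl(\frac{1-x}{2}\Bigr)
\]
be the capacity of a binary symmetric channel whose noise has mean
$x$. The two benchmark rates are now $\phi(\theta)/K$ and
$\phi(\theta\beta)$.

\begin{thm}
\label{thm:odd}
Consider the binary channel with i.i.d.\ $\cB(q)$ interferences and
$\cB(p)$ noise, where $0<p,q<\frac12$. If $K=2\ell+1\ge3$ and
\begin{equation}
(1-\beta^2)^\ell\le\mu_K\,(1-\theta^2\mu_K^2)^\ell,
\label{eq:cond}
\end{equation}
then
\begin{equation}
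C_K=\phi(\theta\mu_K).
\label{eq:odd}
\end{equation}
\end{thm}

\begin{IEEEproof}
The converse is in Appendices~\ref{app:odd} and~\ref{app:kernel}. For
achievability, take a codeword $B^n(W)$ and transmit
\[
X_i=B_i(W)\,\sgn(S_{1i}+\dots+S_{Ki}).
\]
This is the majority rule familiar from bus-invert coding
\cite{SB95}. By symmetry among the users, the residual interference
$S_k\sgn(S_1+\dots+S_K)$ has mean $\mu_K$ for each $k$. Every receiver
therefore sees a memoryless binary symmetric channel whose noise has
mean $\theta\mu_K$, and a capacity-achieving code for that channel
attains \eqref{eq:odd}.
\end{IEEEproof}

Condition \eqref{eq:cond} is satisfied in two broad regimes.

\begin{corol}
\label{cor:regimes}
For the channel of Theorem~\ref{thm:odd}, \eqref{eq:odd} holds
\begin{enumerate}
\item[(a)] for all sufficiently large odd $K$, for any fixed
$p,q\in(0,\frac12)$;
\item[(b)] for all odd $K\ge3$, if $\delta=q(1-q)$ satisfies
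\begin{equation}
\delta^2(3-2\delta)\le p(1-p)(1-2\delta)^3.
\label{eq:weak}
\end{equation}
\end{enumerate}
\end{corol}

\begin{IEEEproof}
Write \eqref{eq:cond} as
\begin{equation}
1-\beta^2\le\mu_K^{1/\ell}(1-\theta^2\mu_K^2).
\label{eq:root}
\end{equation}
By the law of large numbers $\mu_K\to\beta$, so the right side tends
to $1-\theta^2\beta^2>1-\beta^2$. This proves (a).

For (b), note that $1-\beta^2=4\delta$, $\theta^2=1-4p(1-p)$, and
$\mu_3=1-2\delta=(1+\beta^2)/2$. Substitution shows that
\eqref{eq:weak} is \eqref{eq:root} for $K=3$. In particular
$1-\beta^2\le\mu_3$, that is, $\beta^2\ge1/3$. The concave function
$4\beta-(1+\beta^2)^2$ is nonnegative at $1/\sqrt3$ and at $1$, so
$\sqrt\beta\ge\mu_3$. For $\ell\ge2$ we get
$\mu_K^{1/\ell}\ge\sqrt\beta\ge\mu_3$. Also $\mu_K\le\mu_3$ by the
triangle inequality, because the mean of $K$ symbols is the average of
the means of all triples among them. Hence the right side of
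\eqref{eq:root} is at least its value at $K=3$.
\end{IEEEproof}

For example, \eqref{eq:weak} holds for $p=0.01$ and $q\le0.05$, and
for $p=0.11$ and $q\le0.14$, so the interference may be stronger than
the noise. For $p=q=0.1$ we obtain $C_3\approx0.338$ and
$C_5\approx0.323$, while ignoring the side information gives $0.320$.

For the noiseless channel, \cite{KELW07} bounds the gain from side
information by $h(q)/K$. With noise we can find its exact order, for
both parities of $K$.

\begin{corol}
For the binary channel with i.i.d.\ interferences and fixed
$p,q\in(0,\frac12)$, as $K\to\infty$,
\begin{equation}
C_K-\phi(\theta\beta)
=\Theta\bigl(K^{-3/2}\,(4q(1-q))^{K/2}\bigr).
\label{eq:order}
\end{equation}
\end{corol}

\begin{IEEEproof}
For $K=2\ell+1$, the identity $|x|=x+2\max(-x,0)$ gives
\[
\mu_K-\beta=\frac{2\delta^{K/2}}{K}\sum_{m=1,3,\dots,K}
m\binom{K}{\frac{K+m}{2}}\Bigl(\frac{q}{1-q}\Bigr)^{m/2}.
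\]
The largest binomial coefficient is the one at $m=1$, and
$q/(1-q)<1$. The sum is therefore within constant factors of
$\binom K\ell=\Theta(2^K/\sqrt K)$. Since $\phi'(\theta\beta)>0$,
Corollary~\ref{cor:regimes}(a) gives \eqref{eq:order} for odd $K$.

Next, $C_K$ is nonincreasing in $K$. Indeed, when a receiver is
removed, its interference is independent of the remaining channel, and
the encoder can fix it at its most favorable value. For even $K$ we
use $C_{K+1}\le C_K\le C_{K-1}$.
\end{IEEEproof}

\subsubsection*{Some Further Remarks}

\begin{enumerate}
\item \emph{Some condition is needed.} The power series of $\phi$
contains only the powers $x^2,x^4,\dots$, with positive coefficients,
so $\phi(\theta/2)\le\phi(\theta)/4$. Since $\mu_3\to\frac12$ as
$q\to\frac12$, for $K=3$ the rate \eqref{eq:odd} eventually falls
below $\phi(\theta)/3$. We do not claim that \eqref{eq:cond} is the
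exact threshold.

\item \emph{The formula is specific to odd $K$.} For even $K$, divide
time into $K$ equal blocks and break ties in favor of user $j$ in
block $j$. Let $\tau>0$ be the probability of a tie. A user's residual
interference has mean $\mu_K+\tau$ in its own block and
$\mu_K-\tau/(K-1)$ in the others. These average to $\mu_K$, so strict
convexity of $\phi$ gives $C_K>\phi(\theta\mu_K)$.

\item \emph{Causality.} The codes for Theorems~\ref{thm:two}
and~\ref{thm:odd} use only the current interference symbols. Under the
hypotheses of either theorem, knowing the future interference
therefore does not increase capacity.
\end{enumerate}

\section{Concluding Remarks}
\label{sec:concl}

With the same $M$-ary symmetric noise on both links, alternating
precancellation achieves the two-receiver capacity. For binary
channels with i.i.d.\ interferences and odd $K$, majority
precancellation achieves capacity under \eqref{eq:cond}. Neither code
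uses binning.

Our results do not give the exact capacity for unequal noise levels,
for even $K\ge4$, or for odd $K$ outside \eqref{eq:cond}. In
particular they do not cover the noiseless channel with $K\ge3$, and
we have not treated the Gaussian model of \cite{KELW07}. It would be
useful to know which other multicast channels admit a coupling like
the one in Appendix~\ref{app:odd}.

\appendices

\section{Proof of the Converse in Theorem~\ref{thm:two}}
\label{app:two}

We begin with two steps that apply to every $K$. For a sequence of
codes with vanishing error probability, Fano's inequality gives, for
each $k$,
\[
nR\le I(W;Y_k^n)+n\eps_n\le n\log M-H(Y_k^n|W)+n\eps_n,
\]
where $\eps_n\to0$. Averaging over $k$ and using subadditivity of
entropy,
\begin{equation}
nR\le n\log M-\frac1KH(Y_1^n,\dots,Y_K^n|W)+n\eps_n.
\label{eq:fano}
\end{equation}
The inequality for receiver $k$ involves only the distribution of
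$(W,Y_k^n)$. Hence \eqref{eq:fano} holds for any joint distribution
with these $K$ marginals.

The second step is the standard telescoping argument for the more
capable order \cite{KM77,ElGamal79}, which we include for
completeness.

\begin{lemma}
\label{lem:block}
For $i=1,\dots,n$, let $\Gamma_i$ and $\tilde\Gamma_i$ be
finite-alphabet channels with a common input alphabet. Suppose that
for every input distribution, the output entropy of $\Gamma_i$ is at
least that of $\tilde\Gamma_i$. Then for every random input $V^n$, the
outputs $Y^n$ of $\prod_i\Gamma_i$ and $\tilde Y^n$ of
$\prod_i\tilde\Gamma_i$ satisfy $H(Y^n)\ge H(\tilde Y^n)$.
\end{lemma}

\begin{IEEEproof}
Generate all $2n$ outputs independently given $V^n$, and let
$T_i=(Y_1,\dots,Y_{i-1},\tilde Y_{i+1},\dots,\tilde Y_n)$. Replacing
one output at a time,
\begin{align*}
H(Y^n)-H(\tilde Y^n)
&=\sum_{i=1}^n\bigl[H(Y_i,T_i)-H(\tilde Y_i,T_i)\bigr]\\
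&=\sum_{i=1}^n\bigl[H(Y_i|T_i)-H(\tilde Y_i|T_i)\bigr].
\end{align*}
The pair $(Y_i,\tilde Y_i)$ is independent of $T_i$ given $V_i$. So,
given any value of $T_i$, the variables $Y_i$ and $\tilde Y_i$ are the
outputs of $\Gamma_i$ and $\tilde\Gamma_i$ for the same input
distribution. Each term is therefore nonnegative.
\end{IEEEproof}

For two receivers the single-symbol comparison is as follows.

\begin{lemma}
\label{lem:two}
Let $(V_1,V_2)$ have any distribution on $\cX^2$. Let $Z_1,Z_2$ be
independent copies of an $M$-ary symmetric $Z$, independent of
$(V_1,V_2)$. Then
\[
H(V_1+Z_1,V_2+Z_2)\ge H(Z_1,V_2-V_1+Z_2).
\]
\end{lemma}

\begin{IEEEproof}
We first show that for every map $f:\cX\to\cX$ and every $U$
independent of $Z$,
\begin{equation}
H(f(U)+Z)\le H(U+Z).
\label{eq:merge}
\end{equation}
We have
\[
\Pr\{U+Z=y\}=\frac p{M-1}+\Bigl(1-\frac{pM}{M-1}\Bigr)\Pr\{U=y\}.
\]
Hence $H(U+Z)=\sum_y\psi(\Pr\{U=y\})$ for a concave function $\psi$
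that depends only on $p$ and $M$. Relabeling the values of $U$ leaves
this sum unchanged. Merging two values cannot increase it, since
concavity gives $\psi(a+b)+\psi(0)\le\psi(a)+\psi(b)$. Every map is a
sequence of merges followed by a relabeling, which proves
\eqref{eq:merge}.

Put $D=V_2-V_1$. We may represent $D$ as $F(V_1)$, where $F$ is a
random map independent of $(V_1,Z_1,Z_2)$: draw each $F(v)$ from the
distribution of $D$ given $V_1=v$. Then
\begin{align}
I(V_1;D+Z_2)&\le I(V_1;F(V_1)+Z_2\,|\,F)\notag\\
&=H(F(V_1)+Z_2\,|\,F)-H(Z)\notag\\
&\le H(V_1+Z_1)-H(Z),\label{eq:mi}
\end{align}
where the first step uses the independence of $F$ and $V_1$, and the
last uses \eqref{eq:merge}. Since conditioning reduces entropy,
\begin{align*}
&H(V_1+Z_1,V_2+Z_2)\\
&\quad\ge H(V_1+Z_1)+H(V_2+Z_2\,|\,V_1,Z_1)\\
&\quad=H(V_1+Z_1)+H(D+Z_2)-I(V_1;D+Z_2)\\
&\quad\ge H(Z)+H(D+Z_2),
\end{align*}
where the last step is \eqref{eq:mi}. The final expression equals
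$H(Z_1,D+Z_2)$.
\end{IEEEproof}

Now let $V_k^n=X^n+S_k^n$, so that $V_2^n-V_1^n=S_2^n-S_1^n$ for every
encoder. Apply Lemma~\ref{lem:block}, given $W=w$, to the two channels
compared in Lemma~\ref{lem:two}. Averaging over $w$ gives
\begin{align*}
H(Y_1^n,Y_2^n|W)&\ge H(Z_1^n,S_2^n-S_1^n+Z_2^n\,|\,W)\\
&=nH(Z)+nH(S_2-S_1+Z),
\end{align*}
because the interferences and noises are memoryless and independent of
$W$. Substituting in \eqref{eq:fano} proves the converse.

\section{Proof of the Converse in Theorem~\ref{thm:odd}}
\label{app:odd}

Majority precancellation leaves the residual interferences of
different users dependent. For \eqref{eq:fano} to be tight, the noises
must be coupled so as to remove this dependence. The coupling must
also keep the majority rule the entropy minimizer.

Write $\mu=\mu_K$ and $t=\theta\mu$. Let $\cV=\{-1,+1\}^K$, and call
$m(\bv)=v_1+\dots+v_K$ the \emph{level} of $\bv\in\cV$. Let $\cV_+$ be
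the set of vectors of positive level. As $K$ is odd, exactly one of
$\pm\bv$ lies in $\cV_+$, and we denote it by $\bv^*$. Let
\[
Q_s(\bv)=\prod_{k=1}^K\frac{1+sv_k}{2}
\]
be the distribution of $K$ i.i.d.\ signs with mean $s$. The
interference $\bS=(S_1,\dots,S_K)$ has distribution $Q_\beta$, so
$\bS^*$ has distribution
\[
P^*(\bv)=Q_\beta(\bv)+Q_\beta(-\bv),\qquad\bv\in\cV_+.
\]
The following lemma is proved in Appendix~\ref{app:kernel}.

\begin{lemma}
\label{lem:kernel}
Under the hypotheses of Theorem~\ref{thm:odd}, there are numbers
$\omega(\by|\bv)\ge0$, indexed by $\bv,\by\in\cV_+$, such that
\begin{align}
\sum_{\by}\omega(\by|\bv)&\le1,\label{eq:w1}\\
\sum_{\by}\omega(\by|\bv)\,\by&=\theta\bv,\label{eq:w2}\\
\sum_{\bv}P^*(\bv)\,\omega(\by|\bv)&=Q_t(\by)-Q_t(-\by).\label{eq:w3}
\end{align}
\end{lemma}

\subsection{The Coupling}

Put $\kappa(\bv)=1-\sum_\by\omega(\by|\bv)$, which is nonnegative by
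\eqref{eq:w1}. For $\by\in\cV$ let
$\nu(\by)=\min\{Q_t(\by),Q_t(-\by)\}$, which equals $Q_t(-\by^*)$. Let
$\bar\nu>0$ be the total mass of $\nu$. Summing \eqref{eq:w3} over
$\by\in\cV_+$ gives
\begin{equation}
\sum_{\bv\in\cV_+}P^*(\bv)\kappa(\bv)
=2\sum_{\by\in\cV_+}Q_t(-\by)=\bar\nu.
\label{eq:mass}
\end{equation}
Set $\omega(\by|\bv)=0$ for $\by\notin\cV_+$. We define a channel
$\Gamma$ from $\cV$ to $\cV$ by setting, for $\bv\in\cV_+$ and
$\by\in\cV$,
\begin{align*}
\Gamma(\by|\bv)&=\omega(\by|\bv)+\kappa(\bv)\nu(\by)/\bar\nu,\\
\Gamma(\by|{-\bv})&=\Gamma(-\by|\bv).
\end{align*}

\begin{claim}
\label{cl:coupling}
The channel $\Gamma$ has the following properties.
\begin{enumerate}
\item[(a)] For every input $\bv$ and every $k$, the $k$th output
symbol differs from $v_k$ with probability $p$.
\item[(b)] The input distribution $P^*$ produces the output
distribution $Q_t$.
\item[(c)] Let $\bV$ have any distribution on $\cV$, and let $\bY$ and
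$\tilde\bY$ be the outputs for the inputs $\bV$ and $\bV^*$. Then
$H(\bY)\ge H(\tilde\bY)$.
\end{enumerate}
\end{claim}

\begin{IEEEproof}
Since $\nu(\by)=\nu(-\by)$, \eqref{eq:w2} shows that the output has
mean $\theta\bv$ for every input $\bv\in\cV$. This is (a).

By \eqref{eq:w3} and \eqref{eq:mass}, the output probability of
$\by\in\cV_+$ under $P^*$ is
$Q_t(\by)-Q_t(-\by)+\nu(\by)=Q_t(\by)$. For $\by\notin\cV_+$ it is
$\nu(\by)=Q_t(\by)$. This is (b).

Part (c) is a two-point symmetrization argument in the spirit of
\cite{BT76}. Fix $\by\in\cV_+$. The pair $\{\by,-\by\}$ has the same
probability under the inputs $\bv$ and $-\bv$, and hence the same
probability for $\bY$ and $\tilde\bY$. Moreover,
\begin{align*}
&\bigl|\Pr\{\bY=\by\}-\Pr\{\bY=-\by\}\bigr|\\
&\quad=\bigl|E[\sgn(m(\bV))\,\omega(\by|\bV^*)]\bigr|\\
&\quad\le E[\omega(\by|\bV^*)]
=\Pr\{\tilde\bY=\by\}-\Pr\{\tilde\bY=-\by\}.
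\end{align*}
Thus $\bY$ divides the probability of each pair at least as evenly as
$\tilde\bY$ does, which proves (c).
\end{IEEEproof}

\subsection{The Bound on the Rate}

Given a code, let $\bV_i=X_i\bS_i$, and generate $\bY^n$ by passing
$\bV^n$ through $n$ independent uses of $\Gamma$. By
Claim~\ref{cl:coupling}(a), each pair $(W,Y_k^n)$ has the same
distribution as on the actual channel, so \eqref{eq:fano} applies.

Let $\tilde\bY^n$ be the output for the inputs
$\bV_1^*,\dots,\bV_n^*$. Whatever the encoder does, $\bV_i^*=\bS_i^*$.
By Claim~\ref{cl:coupling}(b), the vectors $\tilde\bY_i$ are therefore
i.i.d.\ with distribution $Q_t$, and they are independent of $W$.
Claim~\ref{cl:coupling}(c) and Lemma~\ref{lem:block}, applied for each
value of $W$, yield
\[
H(\bY^n|W)\ge H(\tilde\bY^n|W)=nK\,h\Bigl(\frac{1-t}2\Bigr).
\]
Substituting in \eqref{eq:fano} gives $R\le\phi(\theta\mu)+\eps_n$, as
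required.

\section{Proof of Lemma~\ref{lem:kernel}}
\label{app:kernel}

If the missing mass in \eqref{eq:w1} is sent to the zero vector, the
lemma asks for a martingale coupling in the sense of Strassen
\cite{Strassen65}. We obtain one by running a random walk on $\cV_+$
at a speed that depends on position and time. The speed is found by
solving a Poisson equation, an idea familiar from the
potential-theoretic approach to Skorokhod embedding \cite{Rost71}. No
result from these references is needed.

\subsection{A Poisson Equation}

Extend each function $f$ on $\cV_+$ to $\cV$ by $f(-\bv)=-f(\bv)$.
Write $\bv'\sim\bv$ if the two vectors differ in exactly one position,
and define
\begin{align*}
(\cL f)(\bv)&=\sum_{\bv'\sim\bv}f(\bv')-(K-2)f(\bv),\\
\mom f&=\frac1K\sum_{\bv\in\cV_+}m(\bv)f(\bv).
\end{align*}
For a monomial $v_\cI=\prod_{k\in\cI}v_k$ of odd degree,
\begin{equation}
\cL v_\cI=-2(|\cI|-1)\,v_\cI.
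\label{eq:eigen}
\end{equation}
In particular, $\cL$ annihilates each coordinate $v_k$ and the level
$m$. We call $f$ \emph{radial} if it depends only on the level, and
then write $f(m)$, $m=1,3,\dots,K$.

\begin{claim}
\label{cl:poisson}
Let $f$ be radial with $\mom f=0$. There is a unique radial $u$ with
$u(1)=0$ and $\cL u=f$. If there is an $m_0$ such that $f(m)\ge0$ for
$1\le m\le m_0$ and $f(m)\le0$ for $m>m_0$, then $u\ge0$ on $\cV_+$.
\end{claim}

\begin{IEEEproof}
Write $u(m)=m\,z(m)$, so that $z(-1)=z(1)$. Since $\cL m=0$,
\[
(\cL u)(\bv)=\sum_{\bv'\sim\bv}m(\bv')\bigl(z(\bv')-z(\bv)\bigr).
\]
Let $N_m$ be the number of vectors at level $m$, and let $E_m$ be the
number of edges between levels $m$ and $m+2$. Put
\[
J_m=m(m+2)E_m\bigl(z(m+2)-z(m)\bigr)
\]
for $m=1,3,\dots,K-2$, and put $J_{-1}=J_K=0$. Summing the formula for
$\cL u$ over level $m$ and multiplying by $m$ gives
\[
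mN_m(\cL u)(m)=J_m-J_{m-2}.
\]
Hence $\cL u=f$ is equivalent to
\[
J_m=\sum_{j=1,3,\dots,m}jN_jf(j),\qquad m=1,3,\dots,K.
\]
The equation for $m=K$ is the hypothesis $\mom f=0$. The others
determine $z$ uniquely from $z(1)=0$. Under the sign condition, these
partial sums first rise and then fall to zero, so all $J_m\ge0$. Then
$z$ is nondecreasing, and $u\ge0$ on $\cV_+$.
\end{IEEEproof}

\subsection{A Path From $P^*$ to the Target}

For $0<s<1$ and $\bv\in\cV_+$, define the positive radial functions
\[
g_s(\bv)=\frac{Q_s(\bv)-Q_s(-\bv)}{s},\qquad r(\bv)=2Q_\beta(-\bv).
\]
Up to positive factors that do not depend on $m$,
\begin{equation}
g_s(m)\propto\sinh(bm),\qquad r(m)\propto e^{-am},
\label{eq:shape}
\end{equation}
where $b=\artanh s$ and $a=\artanh\beta$. Expanding the product $Q_s$
gives $g_s=2^{1-K}\sum_{|\cI|\text{ odd}}s^{|\cI|-1}v_\cI$, so
\eqref{eq:eigen} implies
\begin{equation}
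\cL g_s=-2s\,\partial_sg_s.
\label{eq:heat}
\end{equation}
We have $\mom{g_s}=1$, $\mom{P^*}=\mu$, and $P^*=\beta g_\beta+r$.
Thus $c=\mom r$ equals $\mu-\beta>0$. At level one,
\[
g_s(1)=x_s:=\Bigl(\frac{1-s^2}{4}\Bigr)^{\ell},\qquad
r(1)=(1-\beta)x_\beta.
\]

Condition \eqref{eq:cond} says that $x_\beta\le\mu x_t$. Since $\mu<1$
and $x_s$ is strictly decreasing in $s$, it follows that $t<\beta$,
and that $\mu x_{s_0}=x_\beta$ for a unique $s_0\in[t,\beta)$. Define
\[
\gamma(s)=\begin{cases}
0,& t\le s\le s_0,\\[3pt]
\dfrac{x_\beta-\mu x_s}{(1-\beta)x_\beta-c\,x_s},& s_0\le s\le\beta.
\end{cases}
\]
On $[s_0,\beta]$ we have $x_s\le x_\beta/\mu$, so the denominator is
at least $\beta(1-\mu)x_\beta/\mu>0$. The derivative of the fraction
with respect to $x_s$ has the sign of
$c-\mu(1-\beta)=\beta(\mu-1)<0$. Hence $\gamma$ is continuous,
piecewise smooth, and nondecreasing, with $\gamma(t)=0$ and
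$\gamma(\beta)=1$.

For $s\in[t,\beta]$ let
\[
\rho_s=\alpha(s)g_s+\gamma(s)r,\qquad
\alpha(s)=\mu-c\gamma(s)\ge\beta.
\]
Then $\rho_s>0$, $\mom{\rho_s}=\mu$, and
\begin{equation}
\rho_\beta=P^*,\qquad
\theta\rho_t(\bv)=Q_t(\bv)-Q_t(-\bv).
\label{eq:ends}
\end{equation}
The choice of $\gamma$ makes $\rho_s(1)=x_\beta$ on $[s_0,\beta]$,
while $\rho_s(1)=\mu x_s$ on $[t,s_0]$. Consequently the function
\begin{equation}
f_s=-\partial_s\rho_s=-\alpha\,\partial_sg_s-\gamma'\,(r-cg_s)
\label{eq:f}
\end{equation}
satisfies $f_s(1)\ge0$ and $\mom{f_s}=0$. (At $s_0$ we use the right
derivative.) Let $u_s$ be the solution of $\cL u_s=f_s$, $u_s(1)=0$,
given by Claim~\ref{cl:poisson}.

\begin{claim}
\label{cl:speed}
For $t\le s\le\beta$ we have $0\le u_s\le\rho_s/(2s)$ on $\cV_+$.
\end{claim}

\begin{IEEEproof}
By \eqref{eq:shape} and \eqref{eq:f},
\[
\frac{f_s(m)}{g_s(m)}=c_0-c_1\,m\coth(bm)
-c_2\,\frac{e^{-am}}{\sinh(bm)},
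\]
where the coefficients do not depend on $m$, $c_1=\alpha/(1-s^2)>0$,
and $c_2\ge0$ is a positive multiple of $\gamma'$. The function
$x\coth x$ is convex for $x>0$, since its second derivative is
$2(x\coth x-1)/\sinh^2x$. The function
\[
\frac{e^{-am}}{\sinh(bm)}=2\sum_{j\ge0}e^{-(a+(2j+1)b)m}
\]
is also convex for $m>0$. So $f_s/g_s$ is concave in $m$. It is
nonnegative at $m=1$, and hence, once negative, it stays negative.
Claim~\ref{cl:poisson} gives $u_s\ge0$.

For the upper bound, note that $r-cg_s$ is decreasing in $m$ by
\eqref{eq:shape}, and that $\mom{r-cg_s}=0$. By
Claim~\ref{cl:poisson} there is a radial $\hat u_s\ge0$ with
$\hat u_s(1)=0$ and $\cL\hat u_s=r-cg_s$. The function
\[
\frac{\alpha}{2s}\bigl(g_s(m)-m\,g_s(1)\bigr)-\gamma'\,\hat u_s(m)
\]
vanishes at $m=1$. By \eqref{eq:heat}, \eqref{eq:f}, and $\cL m=0$,
its image under $\cL$ is $f_s$. By uniqueness it equals $u_s$, and
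therefore $u_s\le\alpha g_s/(2s)\le\rho_s/(2s)$.
\end{IEEEproof}

\subsection{The Random Walk}

Let $\lambda_s=u_s/\rho_s$. This function is piecewise continuous in
$s$, vanishes at level one, and lies in $[0,1/(2s)]$ by
Claim~\ref{cl:speed}. Define a matrix indexed by $\cV_+$ by
\[
G_s(\bv,\by)=\lambda_s(\bv)
\bigl(\mathbf 1\{\by\sim\bv\}-(K-2)\mathbf 1\{\by=\bv\}\bigr).
\]
If $\lambda_s(\bv)\ne0$, then $m(\bv)\ge3$, so all $K$ neighbors of
$\bv$ lie in $\cV_+$. It follows that
\begin{align}
\sum_\by G_s(\bv,\by)&=2\lambda_s(\bv)\le1/s,\label{eq:G1}\\
\sum_\by G_s(\bv,\by)\,\by&=\mathbf 0,\label{eq:G2}\\
\sum_\bv\rho_s(\bv)G_s(\bv,\by)&=(\cL u_s)(\by)
=-\partial_s\rho_s(\by).\label{eq:G3}
\end{align}
Here \eqref{eq:G2} follows from \eqref{eq:eigen}. In \eqref{eq:G3} we
used that any neighbor of $\by$ outside $\cV_+$ has level $-1$, where
$u_s$ vanishes.

Let the matrix $\Phi_s$ solve the linear differential equation
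\[
-\partial_s\Phi_s=\Phi_sG_s,\qquad\Phi_\beta=I,
\]
as $s$ decreases from $\beta$ to $t$. The off-diagonal entries of
$G_s$ are nonnegative, so all entries of $\Phi_s$ are nonnegative. We
show that $\omega(\by|\bv)=\theta\,\Phi_t(\bv,\by)$ has the three
required properties.

Let $\sigma_s$ be the sum of any one row of $\Phi_s$. By
\eqref{eq:G1}, $-\partial_s\sigma_s\le\sigma_s/s$, so $s\sigma_s$ is
nondecreasing in $s$. Therefore
$\theta\sigma_t\le\theta\beta/t=\beta/\mu<1$, which proves
\eqref{eq:w1}.

By \eqref{eq:G2}, the vector $\sum_\by\Phi_s(\bv,\by)\by$ does not
depend on $s$. It equals $\bv$ at $s=\beta$, which proves
\eqref{eq:w2}.

Finally, by \eqref{eq:G3} and \eqref{eq:ends}, the row vectors
$\rho_s$ and $P^*\Phi_s$ solve the same linear differential equation
and agree at $s=\beta$. Hence $P^*\Phi_t=\rho_t$, and \eqref{eq:ends}
gives \eqref{eq:w3}. This completes the proof of
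Lemma~\ref{lem:kernel}, and with it that of Theorem~\ref{thm:odd}.

\end{document}
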